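\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sx}{\operatorname{sxdeg}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sf Farkas Certificates under Spectrahedral Uncertainty: A Linear Lower Bound on the Block Order in Five Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chuong and Jeyakumar showed that, under a closedness condition, the linear consequences of a robust linear system with spectrahedral uncertainty are certified by linear matrix inequalities of the same order $p$ as the pencils defining the uncertainty sets. We prove that, in the worst case, this order cannot be lowered by more than a constant factor, even for one constraint in five variables. For every $p\ge15$ we give an explicit constraint, with at most $4p$ uncertain parameters and a Slater point, such that every exact semidefinite description of its consequences, or of its robust feasible set, has a block of order at least $10^{-8}p$. The numbers of blocks and of auxiliary variables are unrestricted. The worst-case block order is therefore $\Theta(p)$ in every fixed dimension $n\ge5$. The proof turns a description with small blocks into a sum of squares of sparse polynomials with fractional exponents, and then applies a Bernstein inequality for families of exponential sums.

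\medskip
{\bf Key words.} Robust optimization, Farkas' lemma, spectrahedral uncertainty, semidefinite extension degree, bilevel programming.
\end{abstract}

\section{Introduction}

A bilevel program is commonly solved by replacing its lower level with an optimality certificate. When the lower level is a robust linear program, the form of the certificate depends on the uncertainty sets. Chuong and Jeyakumar \cite{CJ} base their treatment of robust bilevel polynomial programs on a Farkas lemma for the set
\begin{equation}\label{sys}
X:=\{z\in\R^n\mid a_j(u)^\top z\le b_j(u),\ \forall u\in U_j,\ j=1,\ldots,q\}.
\end{equation}
Here $a_j(u)=a_j^0+\sum_{i=1}^su^ia_j^i$ and $b_j(u)=b_j^0+\sum_{i=1}^su^ib_j^i$, and
\begin{equation}\label{spec}
U_j:=\Big\{u\in\R^s\ \Big|\ A_j^0+\sum_{i=1}^su^iA_j^i\succeq0\Big\}
\end{equation}
is a nonempty compact spectrahedron given by symmetric matrices of order $p$. Their certificate consists of linear matrix inequalities (LMIs) of order $p$. For boxes these reduce to linear inequalities, and the sum of squares theory of \cite{CJ} is developed in that case. For balls they reduce to second-order cone constraints, which can be written with LMIs of order two.

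In this paper we ask how far the order can be reduced for general spectrahedra when the number $n$ of decision variables is small. The new certificate may use any number of LMIs and auxiliary variables, and may depend on the data in any way. The least order achievable is the \emph{semidefinite extension degree} of Averkov \cite{Av}.

Several results suggest that a large reduction might be possible. Scheiderer proved that order two suffices for closed convex semialgebraic sets in the plane \cite{S2}, and for compact convex semialgebraic sets with Nash-smooth boundary of strictly positive curvature \cite{S4}. He also proved that order $1+\lfloor n/2\rfloor$ suffices for the closed convex hull of a semialgebraic curve in $\R^n$, whatever its degree \cite{S3}. The lower bounds of Fawzi \cite{F1}, Averkov \cite{Av} and Saunderson \cite{Sa} rest on neighborliness, and for a set in $\R^n$ they cannot exceed $n+1$. Bounds from the algebraic degree of the boundary \cite{FS} concern the total size of a description and do not force a large block. We know of no published lower bound on the block order that grows in a fixed dimension.

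Our contributions are the following.
\begin{itemize}
\item {\bf A linear lower bound in five variables.} For each $p\ge15$ we construct a system \eqref{sys} with $n=5$, $q=1$ and $s\le4p$ that satisfies the Slater condition, and for which every exact LMI certificate has a block of order at least $10^{-8}p$ (Theorem~\ref{main}). The order in \cite[Theorem~2.2]{CJ} is thus optimal in the worst case, up to an absolute constant, for each $n\ge5$. The bound passes to the lower level solution set of a robust bilevel program with six follower variables.

\item {\bf Optimal block order of a moment relaxation.} Our uncertainty sets are moment relaxations of one fixed inequality whose coefficients are polynomials of degree at most four in two parameters. The lower bound holds for every safe approximation of that inequality which is no more conservative than the moment relaxation near one particular point. It follows from two matching estimates. A certain family of quartics with margin $\epsilon$ is certified by one block of order $O(\log(1/\epsilon))$ (Theorem~\ref{upper}), and any safe approximation containing the family needs a block of order $\Omega(\log(1/\epsilon))$ (Theorem~\ref{lower}).
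\end{itemize}

The proof builds on earlier ideas. The passage from lifts to sums of squares is due to Gouveia, Parrilo and Thomas \cite{GPT} and Scheiderer \cite{S1,S2}. Taking initial forms at a generic point is Scheiderer's method for excluding semidefinite lifts \cite{S1}; see also Fawzi \cite{F2}. Bodirsky, Kummer and Thom \cite{BKT} related lifts to sums of squares after a power substitution. The use of approximation theory to bound the degree of a certificate goes back to Stengle \cite{St}. We take initial forms at a boundary point, keep track of the block order in the limit, and bound the number of terms in a square independently of its exponents.

Section~2 defines the uncertain constraint. Section~3 constructs robust feasible points. Section~4 shows that these points force a large block, and Section~5 draws the conclusions. The Appendix proves a standard expansion lemma.

\section{Robust Linear Inequalities \& Block Order}

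We first fix notation and recall two results. Logarithms are natural, and SOS means a sum of squares of real polynomials. For $K\subset\R^n$, the cone of linear consequences of $K$ is
\[
\mathcal V(K):=\{(\wp,r)\in\R^n\times\R\mid \wp^\top z\ge r\ \text{ for all }z\in K\}.
\]

\begin{Definition}
The \emph{semidefinite extension degree} $\sx K$ is the least $d\ge1$ such that $K$ is an affine image of a set $\{\zeta\mid M_\nu(\zeta)\succeq0,\ \nu=1,\ldots,k\}$, where the $M_\nu$ are affine maps from a Euclidean space to symmetric matrices of order at most $d$. It is $\infty$ if there is no such $d$.
\end{Definition}

Linear equations and inequalities count as blocks of order one, and $\sx$ does not increase under affine maps. An exact LMI certificate for \eqref{sys} is a description of $\mathcal V(X)$ of this kind. The \emph{Slater condition} asks for a point that satisfies all inequalities in \eqref{sys} strictly.

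\begin{Lemma}\label{farkas}{\rm (Robust Farkas lemma \cite[Theorem~2.2, Proposition~2.4]{CJ})}
Under the Slater condition, $(\wp,r)\in\mathcal V(X)$ if and only if there are numbers $\lambda_j^i$, with $\lambda_j^0\ge0$, such that
\[
\wp+\sum_{j=1}^q\sum_{i=0}^s\lambda_j^ia_j^i=0,\qquad r+\sum_{j=1}^q\sum_{i=0}^s\lambda_j^ib_j^i\le0,\qquad \sum_{i=0}^s\lambda_j^iA_j^i\succeq0\ \ \forall j.
\]
In particular, $\sx\mathcal V(X)\le p$.
\end{Lemma}

\begin{Lemma}\label{dual}{\rm (\cite[Corollary~1.9, Theorem~0.1]{S2})}
If $K\subset\R^n$ is nonempty, closed and convex, then $\sx K=\sx\mathcal V(K)$. If moreover $K$ is semialgebraic and $n\le2$, then $\sx K\le2$.
\end{Lemma}

We now define the constraint. For $z\in\R^5$ put
\[
f_z(v,w):=w^4+8v^3w+9v^4+z_1+z_2w+z_3w^2+z_4w^3+z_5v^3,
\]
and let
\[
\Omega:=\{(v,w)\in\R^2\mid v>0\},\qquad \mathcal P:=\{z\in\R^5\mid f_z\ge0\text{ on }\Omega\}.
\]
So $\mathcal P$ is the robust feasible set of one linear inequality in $z$ with uncertain parameters $(v,w)$. Its subsets are the \emph{safe approximations} of that inequality.

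Fix an odd integer $m\ge1$ and set $N:=4m$. We substitute $v=t^N$ and take a moment relaxation in $(t,w)$. Let
\[
\Lambda:=\{(i,l)\in\mathbb Z_+^2\mid i+Nl\le2N\},\qquad \Gamma:=\{(i,l)\in\mathbb Z_+^2\mid i+Nl\le4N\}.
\]
Then $\Gamma=\Lambda+\Lambda$, $|\Lambda|=12m+3$ and $|\Gamma|=40m+5$. For $u\in\R^\Gamma$, let $L_u$ be the linear functional with $L_u(t^iw^l)=u_{i,l}$, and let $H(u):=(u_{\alpha+\beta})_{\alpha,\beta\in\Lambda}$. The uncertainty set is
\[
U^{(m)}:=\{u\in\R^\Gamma\mid H(u)\succeq0,\ \tr H(u)=1\}.
\]
It is nonempty, and it is compact because every coordinate of $u$ is an entry of $H(u)$. Eliminating $u_{0,0}$ by the trace equation puts it in the form \eqref{spec}, with $s=40m+4$ and with matrices of order $12m+3$ whose entries lie in $\{0,\pm1\}$. The uncertain constraint is $L_u\big(f_z(t^N,w)\big)\ge0$, that is,
\begin{equation}\label{inst}
-u_{0,0}z_1-u_{0,1}z_2-u_{0,2}z_3-u_{0,3}z_4-u_{3N,0}z_5\ \le\ u_{0,4}+8u_{3N,1}+9u_{4N,0}.
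\end{equation}
Let $X_m$ be the set of $z\in\R^5$ satisfying \eqref{inst} for all $u\in U^{(m)}$.

\begin{Proposition}\label{basic}{\bf (Robust feasibility \& the Slater condition)}

{\rm (i)} $z\in X_m$ if and only if $f_z(t^N,w)$ is SOS. In particular, $X_m\subset\mathcal P$.

{\rm (ii)} The point $\hat z:=(1,0,0,0,0)$ satisfies \eqref{inst} strictly for all $u\in U^{(m)}$.
\end{Proposition}

\noindent{\bf Proof.} (i) Give $t$ weight $1$ and $w$ weight $N$. Then $f_z(t^N,w)$ has weighted degree $4N$. Leading forms of squares cannot cancel, so any SOS decomposition uses only polynomials with exponents in $\Lambda$. The sums of squares of these polynomials form a closed cone with dual cone $\{L_u\mid H(u)\succeq0\}$. Every nonzero $u$ with $H(u)\succeq0$ is a positive multiple of a point of $U^{(m)}$, so (i) follows from the bipolar theorem.

(ii) We have
\[
f_{\hat z}=1+\big(w^2-\tfrac32v^2\big)^2+3\big(vw+\tfrac43v^2\big)^2+\tfrac{17}{12}v^4 .
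\]
Suppose that $u\in U^{(m)}$ gives equality in \eqref{inst}. Then the coefficient vectors of $1$, $t^{2N}$ and $w^2$ lie in the kernel of $H(u)$. Hence $u_{0,0}=u_{4N,0}=u_{0,4}=0$, and $u_{2i,2}=0$ for $0\le i\le N$. The inequalities $u_{2i,0}^2\le u_{2i-2,0}u_{2i+2,0}$ give $u_{2i,0}=0$ for $0<i<2N$ by induction. So $\tr H(u)=0$, a contradiction. $\hfill\Box$

\section{Robust Feasible Points by Sums of Squares}

This section shows that $X_m$ contains a family of quartics whose margin is exponentially small in $m$. We use the following classical fact.

\begin{Lemma}\label{biform}{\rm (\cite[Theorem~7.1]{CLR})}
A polynomial in $(t,w)$ that is nonnegative on $\R^2$ and has degree at most two in $w$ is SOS.
\end{Lemma}

Let
\[
F(v,w):=w^2(w-1)^2+\tfrac3{25}w^2+8v^3w+9v^4 .
\]
For $\epsilon>0$, $\rho>0$ and $c\in\R$, define $z(\epsilon,\rho,c)\in\R^5$ by
\begin{equation}\label{orbit}
f_{z(\epsilon,\rho,c)}(\rho v,c+\rho w)=\rho^4\big(F(v,w)+\epsilon\big).
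\end{equation}
Such a vector exists, because the required polynomial is
\[
(w-c)^4+8v^3(w-c)+9v^4-2\rho(w-c)^3+\tfrac{28}{25}\rho^2(w-c)^2+\epsilon\rho^4 .
\]
This formula also shows that $z(\epsilon,\rho,c)\to0$ as $(\rho,c)\to(0,0)$.

Both of our estimates use the same identity. For any number $\psi$,
\begin{equation}\label{gram}
\begin{split}
F+\epsilon&=(w^2-w-\psi)^2+R,\\
R&:=\big(\tfrac3{25}+2\psi\big)w^2+2(4v^3-\psi)w+9v^4+\epsilon-\psi^2 .
\end{split}
\end{equation}
If $\psi=\kappa v^2$, the determinant of $R$ as a quadratic in $w$ is
\begin{equation}\label{det}
\big(\tfrac3{25}+2\psi\big)(9v^4+\epsilon-\psi^2)-(4v^3-\psi)^2=v^4\Delta(v,\kappa)+\epsilon\big(\tfrac3{25}+2\psi\big),
\end{equation}
where
\begin{gather*}
\Delta(v,\kappa):=P(\kappa)v^2+8\kappa v+Q(\kappa),\\
P(\kappa):=18\kappa-2\kappa^3-16,\qquad Q(\kappa):=\frac{27-28\kappa^2}{25}.
\end{gather*}
The function $P$ increases on $[-\sqrt3,\sqrt3]$ and $P(1)=0$, while $Q(1)=-1/25$. Thus large $v$ requires $\kappa$ to be at least about $1$, and small $v$ requires it to be smaller. The next lemma supplies a polynomial that makes this transition.

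\begin{Lemma}\label{step}{\bf (A polynomial step)}
Let $m$ be odd, let $T_m$ be the Chebyshev polynomial of degree $m$, and put
\[
\Phi(\theta):=\frac1m\int_0^\theta\Big(\frac{T_m(\xi)}{\xi}\Big)^2d\xi .
\]
Then $\Phi$ is an odd increasing polynomial of degree $2m-1$, and

{\rm (i)} $\Phi(1)\le\pi/2$;

{\rm (ii)} $\Phi(\theta)\ge\frac25m\theta$ for $0\le\theta\le1/m$;

{\rm (iii)} $\Phi(\theta)\le(1+2\theta)^{2m}$ for $\theta\ge1$.
\end{Lemma}

\noindent{\bf Proof.} As $m$ is odd, $T_m(\xi)/\xi$ is a polynomial and $|T_m(\sin\phi)|=|\sin m\phi|$. Fej\'er's integral $\int_0^{\pi/2}(\sin m\phi/\sin\phi)^2d\phi=m\pi/2$ gives (i). For $0\le\xi\le1/m$ we have $m\xi\le m\arcsin\xi\le\pi/2$. Hence $|T_m(\xi)|\ge2m\xi/\pi$, and (ii) follows from $4/\pi^2>2/5$. For $\xi\ge1$ we have $|T_m(\xi)|\le(2\xi)^m$. So $\Phi(\theta)\le\pi/2+(2\theta)^{2m}$ for $\theta\ge1$, which implies (iii). $\hfill\Box$

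\begin{Theorem}\label{upper}{\bf (Certificates with exponentially small margin)}
Let $m$ be odd and $\epsilon=9^{1-2m}$. Then $z(\epsilon,\rho,c)\in X_m$ for all $\rho>0$ and $c\in\R$.
\end{Theorem}

\noindent{\bf Proof.} The substitutions $t\mapsto t/\rho^{1/N}$ and $w\mapsto(w-c)/\rho$ preserve sums of squares. By Proposition~\ref{basic}(i), it is enough to show that $F(t^N,w)+\epsilon$ is SOS. For $v>0$ put
\[
\theta(v):=\frac{1-v^{-1/(2m)}}2,\qquad \kappa(v):=1+\frac{\Phi(\theta(v))}5,\qquad \psi(v):=v^2\kappa(v).
\]
Then $\psi(t^N)=t^{8m}\big(1+\frac15\Phi(\frac{1-t^{-2}}2)\big)$ is an even polynomial in $t$. By \eqref{gram} and Lemma~\ref{biform}, it remains to prove that $R\ge0$ on $\Omega$. In the first two cases below we have $\kappa>0$, so by \eqref{det} we only need $\Delta(v,\kappa(v))\ge0$.

\smallskip\noindent[{\bf The range $v\ge1$}] Here $0\le\theta\le1/2$, so $1\le\kappa\le1+\pi/10<4/3$. Hence $P(\kappa)\ge0$ and $Q(\kappa)\ge-1$, and $\Delta\ge7$.

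\smallskip\noindent[{\bf The range $9^{-m}\le v\le1$}] Here $-1\le\theta\le0$ and
\[
m|\theta|\ge\tfrac14\log(1/v)\ge\tfrac14(1-v).
\]
Lemma~\ref{step} gives $(1-v)/10\le-\Phi(\theta)\le\pi/2$. Therefore
\[
\tfrac23\le\kappa(v)\le\kappa_1:=0.98(1-v)+v .
\]
Since $\Delta(v,\cdot)$ is concave on $[0,\infty)$, it suffices to check the two endpoints. On $[2/3,1]$ we have $P\le0$, so $\Delta(v,\kappa)\ge(P(\kappa)+8\kappa)v+Q(\kappa)$. At $\kappa=2/3$ we have $P(\kappa)+8\kappa=20/27$ and $Q(\kappa)>0$. At $\kappa_1\in[0.98,1]$ we have $P(\kappa_1)+8\kappa_1\ge7$. Moreover $Q$ is concave and $Q(0.98)>0$, so $Q(\kappa_1)\ge vQ(1)=-v/25$. Thus $\Delta>0$ at both endpoints.

\smallskip\noindent[{\bf The range $0<v\le9^{-m}$}] Here $|\theta|\ge1$ and $1+2|\theta|=v^{-1/(2m)}$, so $|\Phi(\theta)|\le1/v$. As $v\le1/9$, we get $|\psi|\le v^2+v/5\le v/3$. Together with $\epsilon\ge9v^2$, this yields
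\[
\tfrac3{25}+2\psi\ge\tfrac1{25},\qquad |4v^3-\psi|\le\tfrac v2,\qquad 9v^4+\epsilon-\psi^2\ge8v^2 .
\]
The determinant \eqref{det} is at least $(\frac8{25}-\frac14)v^2>0$, and so $R\ge0$. $\hfill\Box$

\section{Small Blocks \& Sparse Squares}

We now show that a safe approximation containing the points $z(\epsilon,\rho,c)$ needs a large block. The first step is known \cite{GPT}, \cite[Theorem~2.10, Remark~2.12]{S2}. We include a proof of the version that we use.

\begin{Lemma}\label{factor}{\bf (From blocks to squares)}
Let $\emptyset\ne K\subset\mathcal P$ and $\sx K\le d$. There are linear spaces $W_1,\ldots,W_J$ of semialgebraic functions on $\Omega$, each of dimension at most $d$, such that for every $z\in K$ we have $f_z=\sum_{j=1}^Jh_j^2$ with $h_j\in W_j$.
\end{Lemma}

\noindent{\bf Proof.} Write $K=\pi(S)$, where $\pi$ is affine and $S=\{\zeta\mid M_\nu(\zeta)\succeq0\ \forall\nu\}$ has blocks of order at most $d$. Let $E$ be the affine hull of $S$, and let $\zeta_0$ be a relative interior point. If $M_\nu(\zeta_0)e=0$, the nonnegative affine function $e^\top M_\nu e$ vanishes on $S$. Then $M_\nu e=0$ on $S$, and hence on $E$. We may therefore work on $E$, restrict each block to the range of $M_\nu(\zeta_0)$, and assume that $M_\nu(\zeta_0)\succ0$.

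For $(v,w)\in\Omega$, the affine function $\zeta\mapsto f_{\pi(\zeta)}(v,w)$ is nonnegative on $S$. Semidefinite duality under strict feasibility gives a number $B_0\ge0$ and matrices $B_\nu\succeq0$ with
\[
f_{\pi(\zeta)}(v,w)=B_0+\sum_\nu\tr\big(M_\nu(\zeta)B_\nu\big)\quad\text{for all }\zeta\in E .
\]
By semialgebraic choice, we can take $B_0$ and the $B_\nu$ to be semialgebraic functions of $(v,w)$. For $\zeta\in S$, the $\nu$th trace is the sum of the squared entries of $M_\nu(\zeta)^{1/2}B_\nu^{1/2}$. Each such entry lies in the span of the at most $d$ entries of one column of $B_\nu^{1/2}$. These spans, repeated once for each row, and the span of $B_0^{1/2}$ are the required spaces. $\hfill\Box$

\begin{Proposition}\label{sparse}{\bf (Sparse decomposition)}
Let $\epsilon,\delta>0$. Suppose that $K\subset\mathcal P$ contains $z(\epsilon,\rho,c)$ for all $\rho,c\in(0,\delta)$, and that $\sx K\le d$. Then there are an integer $D\ge1$ and $g_1,\ldots,g_J\in\R[v^{1/D},v^{-1/D},w]$ such that
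\[
F+\epsilon=\sum_{j=1}^Jg_j^2\quad\text{on }\Omega,
\]
and each $g_j(v,0)$ is a linear combination of at most $d$ powers of $v$.
\end{Proposition}

\noindent{\bf Proof.} [{\bf Initial forms}] Take the spaces $W_j$ of Lemma~\ref{factor}, and apply Lemma~\ref{puiseux} of the Appendix to a basis of each. We obtain $c\in(0,\delta)$, $D\ge1$ and a box $\{0<v<\eta,\ |w|<\eta\}$ with the following property. For every $h$ in one of the $W_j$, the function $h(v,c+w)$ is given on the box by a convergent series in $v^{1/D}$ and $w$, with the exponents of $v$ bounded below.

Group the terms of this series by total degree in $(v,w)$. Each group is finite. If the series is nonzero, let $\gamma(h)$ be the lowest degree and $h^0$ the corresponding group. At every point of $\Omega$,
\[
h^\rho(v,w):=\rho^{-\gamma(h)}h(\rho v,c+\rho w)\longrightarrow h^0(v,w)\quad\text{as }\rho\downarrow0 .
\]
Identify functions that have the same series. In each $W_j$ choose a basis $h_{j1},\ldots,h_{jd_j}$, $d_j\le d$, adapted to the filtration by $\gamma$. The initial forms $h_{j1}^0,\ldots,h_{jd_j}^0$ are then linearly independent.

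\smallskip\noindent[{\bf Passing to the limit}] Decompose $f_{z(\epsilon,\rho,c)}$ by Lemma~\ref{factor} and use \eqref{orbit}. This gives numbers $\mu_{jl}(\rho)$ such that
\[
F+\epsilon=\sum_{j=1}^J\Big(\sum_{l=1}^{d_j}\mu_{jl}(\rho)\,h_{jl}^\rho\Big)^2
\]
at all $(v,w)$ for which $(\rho v,\rho w)$ is in the box. For each $j$, choose $d_j$ points of $\Omega$ at which the matrix of values of the $h_{jl}^0$ is invertible. The matrix of values of the $h_{jl}^\rho$ converges to it, and the $j$th inner sum is bounded at these points by $\sqrt{F+\epsilon}$. Hence the $\mu_{jl}(\rho)$ stay bounded as $\rho\downarrow0$.

Let $\mu_{jl}$ be their limits along a common subsequence, and put $g_j:=\sum_l\mu_{jl}h_{jl}^0$. Then $F+\epsilon=\sum_jg_j^2$ on $\Omega$. Each $h_{jl}^0$ is homogeneous, so $h_{jl}^0(v,0)$ is a multiple of a single power of $v$. $\hfill\Box$

\medskip
We have no control of $J$ or $D$, and different squares may use different exponents. So we need an estimate that depends on $d$ alone. For a single exponential sum, such a Bernstein inequality is due to Borwein and Erd\'elyi \cite{BE}. We prove a version for families. Its first step is a classical Laplace transform argument; cf.\ \cite{Sch}.

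\begin{Lemma}\label{bern}{\bf (Bernstein inequality for families of exponential sums)}
Let each of $\varphi_1,\ldots,\varphi_J$ be a real linear combination of at most $d$ functions $e^{-\lambda\tau}$ with $\lambda\ge0$, and suppose that $\sum_j\varphi_j^2\le1$ on $[0,\infty)$. If $\omega_j\in\R$ and $\sum_j\omega_j^2=1$, then $\varphi:=\sum_j\omega_j\varphi_j$ satisfies
\[
|\varphi'(\tau)|\le\frac{40d}{\tau}\quad\text{for all }\tau>0 .
\]
\end{Lemma}

\noindent{\bf Proof.} The hypotheses are invariant under rescaling $\tau$, so it suffices to bound $\varphi'(1)$.

\smallskip\noindent[{\bf A complex bound for one sum}] Let $g(\tau)=\sum_l\mu_le^{-\lambda_l\tau}$ have at most $d$ terms, with distinct $\lambda_l>0$. Put $\|g\|_1:=\int_0^\infty|g|$. The Laplace transform $\hat g(\zeta)=\sum_l\mu_l/(\zeta+\lambda_l)$ has modulus at most $\|g\|_1$ on the imaginary axis. The rational function
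\[
\hat g(\zeta)\prod_l\frac{\zeta+\lambda_l}{\zeta-\lambda_l}
\]
has the same modulus there, has no pole in the closed left half-plane, and vanishes at infinity. So its modulus is at most $\|g\|_1$ throughout that half-plane.

Let $\Sigma$ be the sector $|\arg(-\zeta)|\le\pi/4$. For $\zeta\in\partial\Sigma$ and $\lambda>0$,
\[
\Big|\frac{\zeta-\lambda}{\zeta+\lambda}\Big|^2=\frac{|\zeta|^2+\lambda^2+\sqrt2|\zeta|\lambda}{|\zeta|^2+\lambda^2-\sqrt2|\zeta|\lambda}\le\frac{2+\sqrt2}{2-\sqrt2}<9 .
\]
Hence $|\hat g|\le3^d\|g\|_1$ on $\partial\Sigma$. For $\zeta\in\Sigma$ and complex $\tau$ with $|\tau-1|\le1/2$,
\[
\operatorname{Re}(\zeta\tau)\le-\frac{|\zeta|}{\sqrt2}\big(\operatorname{Re}\tau-|\operatorname{Im}\tau|\big)\le-\frac{|\zeta|}5 .
\]
The residue theorem gives $g(\tau)=\frac1{2\pi i}\int_{\partial\Sigma}\hat g(\zeta)e^{\zeta\tau}d\zeta$, and therefore
\begin{equation}\label{cplx}
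|g(\tau)|\le\frac5\pi\,3^d\|g\|_1\quad\text{for }|\tau-1|\le\tfrac12 .
\end{equation}

\noindent[{\bf Summing over the family}] Put $G_j:=e^{-\tau}\varphi_j$. By the Cauchy--Schwarz inequality,
\[
\sum_j\|G_j\|_1^2\le\sum_j\int_0^\infty e^{-\tau}\varphi_j(\tau)^2d\tau\le1,
\]
so $\sum_j|\omega_j|\,\|G_j\|_1\le1$. Applying \eqref{cplx} to each $G_j$ gives $|\varphi|\le e^{3/2}\frac5\pi3^d\le32^d$ on the disc $|\tau-1|\le1/2$.

\smallskip\noindent[{\bf Reduction to a polynomial}] Let $\Pi$ be the Taylor polynomial of $\varphi$ at $1$ of degree $5d$. On $[3/4,5/4]$, Cauchy's estimates give $|\varphi-\Pi|\le32^d\sum_{k>5d}2^{-k}=1$. Also $|\varphi|\le1$ there, so $|\Pi|\le2$. Bernstein's inequality for polynomials, at the midpoint of this interval, yields $|\varphi'(1)|=|\Pi'(1)|\le4\cdot5d\cdot2=40d$. $\hfill\Box$

\begin{Theorem}\label{lower}{\bf (Block order of safe approximations)}
Let $0<\epsilon\le10^{-24}$ and $\delta>0$. If $K\subset\mathcal P$ contains $z(\epsilon,\rho,c)$ for all $\rho,c\in(0,\delta)$, then
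\[
\sx K\ge\frac{\log(1/\epsilon)}{3\cdot10^6}.
\]
\end{Theorem}

\noindent{\bf Proof.} We may assume that $d:=\sx K$ is finite. Take $g_1,\ldots,g_J$ from Proposition~\ref{sparse}.

\smallskip\noindent[{\bf Recovering the function $\kappa$}] Each $g_j$ has degree at most two in $w$, since leading coefficients of squares cannot cancel. Write $g_j=\omega_j(v)w^2+\sigma_j(v)w+e_j(v)$. Comparing the coefficients of $w^4$, $w^3$ and $w^0$ gives
\[
\sum_j\omega_j^2=1,\qquad \sum_j\omega_j\sigma_j=-1,\qquad \sum_je_j^2=9v^4+\epsilon .
\]
A finite linear combination of powers of $v$ that is bounded on $(0,\infty)$ is constant. So the $\omega_j$ are constants. Put $\psi:=-\sum_j\omega_je_j$ and $\kappa:=\psi/v^2$. Then $\sum_j\omega_jg_j=w^2-w-\psi$, and the Cauchy--Schwarz inequality gives
\[
(w^2-w-\psi)^2\le F+\epsilon,\qquad \kappa^2\le9+\epsilon v^{-4}.
\]
Hence the remainder $R$ in \eqref{gram} is nonnegative on $\Omega$. By \eqref{det},
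\begin{equation}\label{nec}
\tfrac3{25}+2\kappa v^2\ge0,\qquad \Delta(v,\kappa)\ge-\epsilon v^{-4}\big(\tfrac3{25}+2\kappa v^2\big).
\end{equation}

\noindent[{\bf The function $\kappa$ must vary}] Let $v_0:=10^{-3}$ and $v_1:=10^3$. At both points $|\kappa|\le4$, and \eqref{nec} gives $\Delta\ge-10^{-12}$.

Suppose that $\kappa(v_0)\ge0.99$. We have $P\le72$ on $[0.99,4]$, and $0.008\kappa+Q(\kappa)$ decreases there. So at $v_0$,
\[
\Delta\le72\cdot10^{-6}+0.00792+Q(0.99)<-0.009,
\]
which is impossible.

Suppose that $\kappa(v_1)\le0.995$. The first inequality in \eqref{nec} gives $\kappa(v_1)\ge-1$, so $P(\kappa(v_1))\le P(0.995)<-0.06$. Then $\Delta\le-60000+8000+2$ at $v_1$, which is also impossible. Consequently,
\begin{equation}\label{jump}
\kappa(v_1)-\kappa(v_0)\ge\tfrac1{200}.
\end{equation}

\noindent[{\bf Applying the Bernstein inequality}] Substitute $v=\epsilon^{1/4}e^\tau$ and put $\varphi_j(\tau):=-e_j(v)/(\sqrt{10}\,v^2)$. For $\tau\ge0$,
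\[
\sum_j\varphi_j(\tau)^2=\frac{9+e^{-4\tau}}{10}\le1 .
\]
Since $e_j(v)=g_j(v,0)$, each $\varphi_j$ is a combination of at most $d$ real exponentials. It is bounded on $[0,\infty)$, so none of them grows. As $\kappa=\sqrt{10}\sum_j\omega_j\varphi_j$, Lemma~\ref{bern} gives $|d\kappa/d\tau|\le40\sqrt{10}\,d/\tau$.

The interval $[v_0,v_1]$ corresponds to a $\tau$-interval of length $\log10^6$. Its left endpoint is $\frac14\log(1/\epsilon)-\log10^3\ge\frac18\log(1/\epsilon)$. By \eqref{jump},
\[
\frac1{200}\le\frac{320\sqrt{10}\,\log(10^6)\,d}{\log(1/\epsilon)}\le\frac{15000\,d}{\log(1/\epsilon)},
\]
which proves the theorem. $\hfill\Box$

\section{Farkas Certificates \& Lower Level Solutions}

The two estimates now combine to give the main result.

\begin{Theorem}\label{main}{\bf (Linear lower bound in five variables)}
Let $p\ge15$, and let $m$ be the largest odd integer with $12m+3\le p$.

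{\rm (i)} The set $X_m$ has the form \eqref{sys}--\eqref{spec} with $n=5$, $q=1$, $s\le4p$ and matrices of order $p$ with entries in $\{0,\pm1\}$. The Slater condition holds.

{\rm (ii)} We have
\[
10^{-8}p\ \le\ \sx X_m=\sx\mathcal V(X_m)\ \le\ p .
\]

{\rm (iii)} More generally, $\sx K\ge10^{-8}p$ whenever $X_m\cap B\subset K\subset\mathcal P$ for some neighborhood $B$ of the origin.
\end{Theorem}

\noindent{\bf Proof.} For (i), append an identity block to the pencil of $U^{(m)}$ so that its order is $p$, and use Proposition~\ref{basic}(ii).

Assertion (iii) is trivial for $p\le10^8$. Let $p>10^8$ and $\epsilon:=9^{1-2m}$. Since $m>(p-27)/12$, we have $\epsilon\le10^{-24}$ and $\log(1/\epsilon)\ge4m\ge p/4$. By Theorem~\ref{upper}, the points $z(\epsilon,\rho,c)$ lie in $X_m$. They lie in $B$ when $\rho$ and $c$ are small. Theorem~\ref{lower} therefore gives
\[
\sx K\ge\frac{p}{1.2\cdot10^7}\ge10^{-8}p .
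\]
Taking $K=X_m$ gives the lower bound in (ii). The rest of (ii) follows from Lemmas~\ref{farkas} and~\ref{dual}. $\hfill\Box$

\begin{Corollary}{\bf (Worst-case order of robust Farkas certificates)}
Let $d^*(n,p)$ be the largest value of $\sx\mathcal V(X)$ over all systems \eqref{sys}--\eqref{spec} in $n$ variables, with pencils of order $p$ and arbitrary $s$ and $q$, that satisfy the Slater condition. Then $d^*(n,p)\le2$ for $n\le2$, whereas
\[
10^{-8}p\le d^*(n,p)\le p\quad\text{for all }n\ge5\text{ and }p\ge15 .
\]
\end{Corollary}

\noindent{\bf Proof.} The upper bounds are Lemmas~\ref{farkas} and~\ref{dual}. For the lower bound, apply Lemma~\ref{dual} to $X_m\times\R^{n-5}$, which projects onto $X_m$. $\hfill\Box$

\medskip
The next example carries the bound to the bilevel setting of \cite{CJ}.

\begin{Example}{\bf (A lower level problem that needs large blocks)}
Let $p$ and $m$ be as in Theorem~\ref{main}. For a leader's decision $x\in\R$, let
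\[
Y(x):=\operatorname*{argmin}_{z\in\R^6}\big\{z_6\mid x-z_6\le0,\ \text{\eqref{inst} holds for all }u\in U^{(m)}\big\}.
\]
The point $(\hat z,x+1)$ is strictly feasible for every $x$. So the lower level Slater condition holds, and \cite[Theorem~2.5]{CJ} characterizes $Y(x)$ with multipliers constrained by LMIs of order $p$. Here $Y(x)=X_m\times\{x\}$. Both $Y(x)$ and the robust bilevel feasible set $\{(x,y)\mid y\in Y(x)\}$ project onto $X_m$. Every exact semidefinite description of either set therefore has a block of order at least $10^{-8}p$.
\end{Example}

\begin{Remark}
(i) The bound does not depend on $X_m$ being unbounded. The set $X_m\cap[-2,2]^5$ is a convex body. By Proposition~\ref{basic}(i), it is described by one Gram matrix of order at most $p$, linear equations and ten linear inequalities. By Theorem~\ref{main}(iii), its semidefinite extension degree is at least $10^{-8}p$.

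(ii) The constant has not been optimized, and the bound is informative only for very large $p$. It concerns exact descriptions and the safe approximations in Theorem~\ref{main}(iii), so it does not exclude polyhedral approximations to a fixed positive accuracy. The number $s$ of uncertain parameters grows linearly with $p$. We make no claim for fixed $s$, or for $n=3,4$.
\end{Remark}

\section{Appendix: Semialgebraic Functions \& Boundary Expansions}

The following form of Puiseux's theorem with a parameter is standard. We give a proof for completeness, using basic facts on semialgebraic sets from \cite{BCR}.

\begin{Lemma}\label{puiseux}
Let $h:\Omega\to\R$ be semialgebraic. For all but finitely many $c\in\R$, there are integers $D\ge1$ and $e\ge0$ such that $t^eh(t^D,c+w)$ agrees with a convergent real power series in $(t,w)$ for all small $t>0$ and small $|w|$.
\end{Lemma}

\noindent{\bf Proof.} The graph of $h$ has dimension two. So some nonzero squarefree polynomial $\Psi(v,w,Z)$ vanishes on it, and $\Psi$ has positive degree in $Z$. The product of its leading coefficient and its discriminant with respect to $Z$ is a nonzero polynomial. Write this product as $v^k\chi(v,w)$ with $\chi(0,\cdot)\not\equiv0$.

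The discontinuities of $h$ form a semialgebraic subset of $\Omega$ of dimension at most one. The closure of this subset therefore meets the line $v=0$ in a finite set. Let $(0,c)$ lie outside that set and satisfy $\chi(0,c)\ne0$. This excludes finitely many $c$.

For small $\eta>0$, the roots of $\Psi$ form a finite unramified covering of the complex domain $\{0<|v|<\eta\}\times\{|w-c|<\eta\}$, whose fundamental group is $\mathbb Z$. After a substitution $v=t^D$, the roots become single-valued holomorphic functions with pairwise distinct values. They are $O(|v|^{-k})$, because the leading coefficient of $\Psi$ divides $v^k\chi$. By Riemann's extension theorem, each root multiplied by $t^{kD}$ extends holomorphically across $t=0$.

For small $\eta$, the function $h$ is continuous on the connected real box $\{0<v<\eta,\ |w-c|<\eta\}$. Hence it coincides there with one root. The resulting power series has real coefficients because $h$ is real. $\hfill\Box$

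\end{document}
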